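# NO CHOICE RULE MAKES THE SIMPLIFIED PRIMAL INTEGER PROGRAMMING ALGORITHM PSEUDOPOLYNOMIAL

Claude

*Autonomous unpublished manuscript*

The simplified primal algorithm of Young and Glover leaves the reference equation and the source equations to be chosen. We construct bounded integer programs, with a fixed number of variables and constraints and with data polynomial in $N$, on which the algorithm makes at least $16^N$ pivots before improving its starting solution. The bound is doubly exponential in the length of the input. It holds for every sequence of source equations, every ordering of the rows, and every valid reference equation that qualifies in the initial matrix, provided that cuts are discarded after use.

A PRIMAL integer algorithm holds a feasible integer solution at all times. The price is paid in *stationary* pivots, which change the matrix but not the solution. In the rudimentary primal algorithm these may go on forever (Mathis[13]), even when only one pivot column is available at each step.[2] Young[14] and Glover[6] obtained a finite method by letting a reference equation govern the choice of column. Glover also gave three rules for choosing the source equation, and proposed selecting the reference equation so as to speed convergence. This raises the question of how fast the method can be when both choices are made as well as possible. (For the later history of primal methods, see reference 12.)

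Earlier work shows that cutting methods can be slow. Chvátal[3] gave problems in two variables that need a number of rounds of cuts proportional to the size of the coefficients. Finkelstein[5] and Jeroslow and Kortanek[8] gave small problems on which Gomory's dual algorithms take arbitrarily many steps, and Kolokolov and Zaozerskaya[9] survey iteration estimates. Closest in spirit to our result is a recent three-variable example of Lee,[10] on which Gomory's fractional method needs a number of cuts exponential in the input length for every fixed lexicographic order. Such bounds leave room for a well-directed primal method to be pseudopolynomial in fixed dimension, as plain enumeration is.

We show that the simplified primal algorithm is exponentially slower than that, however the two choices are made. Problems of fixed dimension can be solved in polynomial time,[11] so the difficulty lies with the method. Our problems force the algorithm through a loop in which the pivot columns remain small while one unused column doubles again and again. That column then becomes the pivot column, and every available cut reduces it by the same small amount.

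Two ingredients have precedents. Disser and Skutella[4] made the simplex method carry out a prescribed computation. Long strings of nearly identical primal pivots, like the one that ends our construction, were studied by Arnold and Bellmore.[1]

## DESCRIPTION OF THE PROBLEM

Following reference 6, we maximize $x_0$ in nonnegative integer variables subject to

$$x_i=a_{i0}+\sum_{j=1}^n a_{ij}(-t_j)\quad(i=0,\dots,m),\qquad x_{m+j}=-(-t_j)\quad(j=1,\dots,n).$$

The data are integers, and $a_{i0}\ge0$ for $i\ge1$. The columns of the matrix are $A_0,\dots,A_n$, and $\prec$ denotes lexicographic order.

An adjoined equation is *valid* if its left side is nonnegative at every feasible integer point. Given a valid equation $r$, put $A_j^*=A_j/a_{rj}$ when $a_{rj}\ne0$. Let $s\ge1$ index the lexicographically least $A_j^*$ with $a_{rj}>0$. Equation $r$ is a *reference equation* if, in the initial matrix,†

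$$(J1)\quad A_j\prec0\Rightarrow a_{rj}>0,\qquad\qquad (J2)\quad a_{rj}<0\Rightarrow A_j^*\prec A_s^*.$$

† We state $(J2)$ in the direction in which it is used in the proofs of Theorems 2 and 6 of reference 6.

While some $a_{0j}$ with $j\ge1$ is negative, the algorithm takes $s$ as the pivot column and computes $\theta_s=\min\{a_{i0}/a_{is}:a_{is}>0\}$. Equation $i$ is *eligible* as source if $a_{is}>0$ and $\lfloor a_{i0}/a_{is}\rfloor\le\theta_s$. A pivot on Gomory's cut[7] from this equation gives

$$\bar A_s=-A_s,\qquad \bar A_j=A_j-\lfloor a_{ij}/a_{is}\rfloor A_s\quad(j\ne s),\tag{1}$$

and the cut is discarded.

Call equation $i\ge1$ *blocking* if $a_{is}>a_{i0}$. If some equation is blocking, then the eligible equations are exactly the blocking ones, and the pivot is stationary.

We allow the user several further freedoms. A *run* may place the rows below the objective in any order. It may adjoin any number of reference equations and decide at each pivot which one governs the column. It may also adjoin, as possible sources, any valid equations whose coefficients in the initial matrix are nonnegative. At each pivot it may use any eligible source. No bound is placed on the coefficients of the adjoined equations.

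**THEOREM 1.** *There are constants $n,m,c$ with the following property. For every sufficiently large integer $N$ there is a problem $P(N)$ with $n$ variables, $m$ constraints, and data of absolute value at most $N^c$, such that:*

*(i) The linear programming region is bounded. The starting solution has value 0, and the linear and integer optima both equal 1.*

*(ii) Every run begins with at least $16^N$ stationary pivots, and produces a matrix entry of absolute value at least $16^N$.*

The input length of $P(N)$ is $O(\log N)$. The theorem applies to Rules 1, 2 and 3 of reference 6, and equally to randomized rules and rules with unlimited look-ahead. No optimality criterion can stop the run early, because the starting solution is not optimal.

## FRAMES AND FORCED PIVOTS

Our variables will be $t=(\rho,\xi)$, with $\xi\in\mathbb Z^{n-1}$, and our objective will be $x_0=\rho$.

Each column $A_j$, $j\ge1$, is an integer combination of the initial columns. Call its vector of multipliers its *direction* $d_j$, and call the $\rho$-component of a direction its *level*. Then $a_{ij}=a_i(d_j)$, where $a_i$ is the linear form given by row $i$ of the initial matrix. Directions transform by (1).

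Since $a_{0j}=0$ in the initial $\xi$-columns, $(J2)$ makes every initial coefficient of a reference equation nonnegative. By $(J1)$, the coefficient of $\rho$ is positive. This lets us dictate the pivot column without knowing the reference equation.

**LEMMA 1.** *Let a column have direction $d\ge0$ of positive level. Suppose that every other column of positive level has direction $\kappa d+(0,e)$, with $\kappa>0$, $e\ge0$ and $e\ne0$. Then every reference equation selects $d$.*

*Proof.* We have $a_r(d)>0$. The first component of a normalized column is minus its level divided by its entry in row $r$. Hence $d$ is preferred to every column of nonpositive level, and to $\kappa d+(0,e)$ if $a_r(0,e)>0$.

If $a_r(0,e)=0$, then $e$ involves only initial columns with $a_{rj}=0$. These are lexicographically positive by $(J1)$. The normalized column of $\kappa d+(0,e)$ exceeds that of $d$ by a nonzero nonnegative combination of them, so $d$ is again preferred. ∎

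For an affine form $h$, write $h[e]$ for the value of its linear part at $e$. A *frame* is a list of integer affine forms $\phi_j$ whose linear parts make up a unimodular matrix. Its *apex* $p$ is their common zero. Its *edges* $e_j$ are defined by $\phi_j[e_j]=1$ and $\phi_i[e_j]=0$ for $i\ne j$.

A *step* passes from one frame to another by replacing one form $\phi_l$ with a form

$$\phi'=-1+\sum_j\gamma_j\phi_j .$$

Necessarily $\gamma_l=\pm1$. If the edges of both frames are nonnegative vectors, then $\gamma_l=1$, and the new apex and edges are

$$p'=p+e_l,\qquad e_l'=e_l,\qquad e_j'=e_j-\gamma_je_l\quad(j\ne l).\tag{2}$$

A *constraint* $(h,\lambda)$ consists of an integer affine form $h$ and an integer $\lambda\ge1$. It is *violated* at points where $h\le-\lambda$. It enters the integer program as the equation

$$x_i=(\lambda-1)+h(0)\rho+h[\xi].\tag{3}$$

Write $\hat p=(1,p)$ for points and $\hat e=(0,e)$ for edges. When $\hat p$ is the pivot direction, (3) is blocking exactly if the constraint is violated at $p$.

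The constraint *generates* the step if

$$\lambda\phi'=h+\sum_j c_j\phi_j\qquad\text{with all }0\le c_j<\lambda.\tag{4}$$

In that case $h(p)=-\lambda$. Finally, a matrix *displays* a frame if its directions are $\hat p$ and $\hat e_j+\kappa_j\hat p$, for some integers $\kappa_j$.

**LEMMA 2.** *Let the matrix display a frame whose apex and edges are nonnegative. Then $\hat p$ is the pivot direction. If the source constraint generates a step to a frame with nonnegative edges, the next matrix displays that frame.*

*Proof.* The first assertion follows from Lemma 1. By (4), $h[e_j]=\lambda\gamma_j-c_j$, so the multiplier in (1) for the direction $\hat e_j+\kappa_j\hat p$ is $\kappa_j-\gamma_j$. The new directions are therefore $-\hat p$ and $\hat e_j+\gamma_j\hat p$. By (2), these are $\hat e_l'-\hat p'$, $\hat p'$, and $\hat e_j'+\gamma_j\hat p'$ for $j\ne l$. ∎

We shall construct a sequence of steps in three stages, called *narrowing*, *priming*, and the *loop*. They are easiest to describe in reverse order, in working coordinates. The variables $\xi$ will be the forms of the very first frame. A quantity is called *polynomial* if its absolute value is bounded by a fixed power of $N$.

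## A DOUBLING LOOP

The loop uses 39 coordinates: $z$, $y_1,\dots,y_{25}$, $w$, and $v_1,\dots,v_{12}$. Put

$$u_k=y_{k+1}-y_k\quad(1\le k\le24),\qquad u_0=z+y_1-y_{25}.$$

The $y_k$ will count down from $N$, one after another. During this count exactly one $u_k$ equals 1 and the others equal 0. We call its index $k$ the *phase*.

For $1\le k\le24$, define

$$g_k=u_{k+12}-v_k,\qquad \epsilon_k=(-1)^{k+1}.$$

Here $k+12$ is reduced modulo 24 into $\{1,\dots,24\}$. Subscripts of $v$ are always reduced modulo 12.

Divide the phases $1,\dots,24$ into four consecutive *blocks* of six, ordered cyclically. In the block preceding that of $k$, let $S(k)$ be the three phases with the parity of $k$, and let $k'$ be the first phase of the opposite parity.

There are 49 *loop constraints*, all with $\lambda=3$. Their forms are

$$\begin{aligned}
U_k&=3g_k-2\sum_{l\in S(k)}g_l-(1-z)&&(1\le k\le24),\\
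W_k&=-3u_k-u_{k-1}-g_k-2g_{k'}-(1-z)&&(1\le k\le24),\\
W_0&=-3u_0-u_{24}-(1-z).
\end{aligned}$$

The first frame of the loop has one form for each coordinate:

$$\begin{gathered}
1-z,\qquad Nz-y_k\quad(1\le k\le25),\qquad w,\\
g_k+u_k+\epsilon_kw\quad(13\le k\le18),\qquad T_k=g_k+2\epsilon_kw\quad(19\le k\le24).
\end{gathered}\tag{5}$$

Its apex has $z=1$, all $y_k=N$, $w=0$ and $v=0$, and so lies in phase 0.

For $\nu=N,N-1,\dots,1$, we pass through the phases $k=0,\dots,24$, making the following steps in each.

*Update* (omitted if $k=0$). Replace the form belonging to $v_k$ with $g_k+\epsilon_k2^{b+1}w$. Here $b=1,\dots,4N$ numbers the current block from the beginning of the loop.

*Advance.* Replace $\nu z-y_{k+1}$ with $(\nu-1)z-y_{k+1}$.

There is one exception. In the very last advance, the new form $-y_{25}$ replaces $1-z$, and $z-y_{25}$ is kept. All forms are then homogeneous, so the last apex $p^\circ$ is the origin of the working coordinates.

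Every list but the last is triangular, with diagonal entries $\pm1$, and the last is plainly unimodular as well. Thus all these lists are frames. Each new form equals $-1$ at the apex where it is introduced, as is seen from the apexes described in the next proof.

**LEMMA 3.** *In phase $k$, the update is generated by $U_k$ and the advance by $W_k$. At the apex from which a step is taken, no other loop constraint is violated. All 49 forms equal $-1$ at $p^\circ$.*

*Proof.* During block $b$, the frame contains $g_l+\epsilon_l2^bw$ for each $l$ in the preceding block. Condition (4) for the update is the identity

$$3(g_k+\epsilon_k2^{b+1}w)=U_k+2\sum_{l\in S(k)}(g_l+\epsilon_k2^bw)+(1-z).$$

For the advance, let $\phi'$ be the new form. Let $\phi_1,\phi_2$ be the current forms of the two $y$-coordinates that cyclically precede $y_{k+1}$, the nearer one first. Then $\phi'-\phi_1=-u_k$ and $\phi_1-\phi_2=-u_{k-1}$, where $u_{-1}$ means $u_{24}$. Hence

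$$3\phi'=W_k+2\phi_1+\phi_2+(g_k+\epsilon_k2^{b+1}w)+2(g_{k'}-\epsilon_k2^bw)+(1-z),$$

with the two terms containing $g$ omitted if $k=0$. This is again (4).

All apexes before $p^\circ$ have $z=1$ and $w=0$. At the update in phase $k$ we have $v_k=1$, and the other $v$-coordinates vanish. At every advance, $v=0$. Thus $g_l$ equals $-1$ at the update in phase $l$, equals $+1$ at the advance in phase $l+12$, and vanishes at all other apexes. In particular, at most one $g_l$ is nonzero at any apex.

It follows that $U_k\ge-2$ except at the update in phase $k$. Likewise $W_k\ge-2$ outside phases $k$ and $k-1$. In those two phases neither $g_k$ nor $g_{k'}$ is positive, since $k-k'$ is congruent modulo 24 to one of $1,\dots,11$. So $W_k\ge-1$ in phase $k-1$, and $W_k=-2$ at the update in phase $k$. The claims about $W_0$ and $p^\circ$ are immediate. ∎

Let $e_w$ denote the edge belonging to the form $w$. Its $v$-coordinates are the coefficients of $w$ in the forms belonging to the $v_k$. They grow geometrically, although no step moves along $e_w$. In the last frame,

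$$v_7[e_w]=M,\qquad\text{where }M=2^{4N+1}.\tag{6}$$

## REACHING THE LOOP

The frame (5) cannot itself be the initial frame, for two reasons. The six forms $T_k$ are negative at some later apexes, so their nonnegativity equations would be eligible there. Also, later edges need not be nonnegative combinations of the edges of (5), so Lemma 1 would not apply. Priming removes the first difficulty, and narrowing the second.

*Priming.* Introduce a coordinate $\alpha$, and coordinates $\delta_k,\eta_k,\zeta_k$ for $19\le k\le24$. Add these 19 coordinates as forms to every frame of the loop.

Subtract $2\alpha$ from each loop constraint. For $19\le k\le24$, subtract also $\delta_k+\zeta_k$ from $U_k$. Lemma 3 remains true, since the subtracted terms vanish at the apexes of the loop and can be absorbed in (4). For these six values of $k$, write

$$U_k'=U_k-2\alpha-\delta_k-\zeta_k,\qquad H_k=\eta_k+T_k+1-u_k,\qquad F_k=3H_k-U_k'-\delta_k .$$

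Let $\Phi$ be the frame obtained from (5) by replacing each $T_k$ with $T_k+1$ and adding the forms $\alpha+1$, $\delta_k+1$, $H_k+1$ and $F_k$. Starting from $\Phi$, make five steps for each $k=19,\dots,24$ in turn:

$$\text{(a) }\delta_k+1\to\delta_k,\quad\text{(b) }H_k+1\to H_k,\quad\text{(c) }T_k+1\to T_k,\quad\text{(d) }H_k\to\eta_k,\quad\text{(e) }F_k\to\zeta_k.$$

Then replace $\alpha+1$ with $\alpha$. This yields the first frame of the loop. All the lists are triangular, with diagonal entries $\pm1$, when $\alpha,\delta,\eta,\zeta$ are placed in this order after the old coordinates.

At the apex of every priming step, $\alpha=-1$ and the phase is 0. The other relevant values are as follows.

| Apex of step | $\delta_k$ | $H_k$ | $T_k$ | $\eta_k$ | $\zeta_k$ | $F_k$ | $U_k'$ |
|---|---|---|---|---|---|---|---|
| (a) for $k$, or earlier | −1 | −1 | −1 | −1 | 2 | 0 | −2 |
| (b) | 0 | −1 | −1 | −1 | 2 | 0 | −3 |
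| (c) | 0 | 0 | −1 | 0 | −1 | 0 | 0 |
| (d) | 0 | 0 | 0 | −1 | 2 | 0 | 0 |
| (e) | 0 | 1 | 0 | 0 | −1 | 0 | 3 |
| later priming steps | 0 | 1 | 0 | 0 | 0 | 1 | 2 |

**LEMMA 4.** *Step (b) is generated by $U_k'$, and this is the only violation of a loop constraint at the apex of a priming step. Every form of $\Phi$ is nonnegative at every apex of the priming stage and of the loop, including $p^\circ$.*

*Proof.* The identity $3H_k=U_k'+F_k+\delta_k$ is (4), and the table gives the other values of $U_k'$. During priming every $g_l$ is 0 or $-1$. Each remaining loop constraint is therefore at least $-3$ before $2\alpha$ is subtracted, and at least $-1$ afterward.

For the second assertion, the table covers the priming stage. In the loop, the values of $g_l$ found in Lemma 3 give $g_k+u_k\ge0$, $T_k+1\ge0$ and $H_k+1\ge0$. At the apexes of the loop we also have

$$F_k=3-3u_k+2\sum_{l\in S(k)}g_l+(1-z).$$

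The sum is 0 in phase $k$ and at least $-1$ elsewhere, so $F_k\ge0$. The other forms of $\Phi$ are plainly nonnegative. ∎

Write $\phi_1,\dots,\phi_{58}$ for the forms of $\Phi$. The next lemma is the reason for using both signs $\epsilon_k$.

**LEMMA 5.** *There is a form $\Omega=\sum\omega_j\phi_j$, with polynomial positive integer coefficients, such that*

$$\Omega[e]\ge2\max_j|\phi_j[e]|\tag{7}$$

*for every edge $e$ of every frame of the priming stage and the loop.*

*Proof.* Begin with the original 39 coordinates and the form

$$\Omega_0=10z-20\sum_k y_k-(v_1+v_3+\dots+v_{11})-5(v_2+v_4+\dots+v_{12}).$$

The edges of the loop are of five kinds.

1. An edge that lowers one $v_k$ by 1. It has $\Omega_0[e]\ge1$.
2. An edge that lowers one $y_k$ by 1 and changes at most two $v$-coordinates, each by 1. It has $\Omega_0[e]\ge10$.
3. The edge $-p$, where $p$ is an apex preceding $p^\circ$. This is the edge of $1-z$, or of $-y_{25}$ in the last frame. Since $\sum y_k\ge1$ at $p$, it has $\Omega_0[e]\ge10$.
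4. The unit vector of $z$, which is the edge of $z-y_{25}$ in the last frame. It has $\Omega_0[e]=10$.
5. The edge $e_w$. Its $v_k$-coordinate has sign $\epsilon_k$, and the twelve absolute values lie between some $a\ge1$ and $4a$. Hence $\Omega_0[e_w]\ge30a-24a=6a$, which exceeds the absolute value of every coordinate of $e_w$.

In all 58 coordinates, take

$$\Omega_1=K^2\Omega_0+K\Bigl(\alpha+\sum\delta_k+\sum\eta_k\Bigr)+\sum\zeta_k.$$

The additional edges of the loop are the unit vectors of the new coordinates. A priming edge has polynomial entries. It either projects onto an edge of (5), or is the unit vector of some $\zeta_k$, or is the unit vector of $\alpha$, $\delta_k$ or $\eta_k$ plus a vector in the $\zeta$-coordinates. So a polynomial $K$ gives $\Omega_1[e]\ge1$ for all edges.

All edges other than $e_w$ have polynomial entries, and $e_w$ is controlled by item 5. A polynomial multiple of $\Omega_1$ therefore satisfies (7). Adjust its constant term so that it vanishes at the apex of $\Phi$. Its coefficients $\omega_j$ are its values on the edges of $\Phi$, and so are positive. ∎

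*Narrowing.* When the loop constraints are expressed in $\phi_1,\dots,\phi_{58}$, their coefficients do not depend on $N$. Indeed, they involve the $y_k$ only through differences, and these are differences of the forms $Nz-y_k$. Hence there is an absolute constant $L\ge1$ such that each loop constraint is at least $-L$ wherever all $\phi_j\in\{-1,0\}$.

Introduce coordinates $\psi,\mu_1,\dots,\mu_L$, and add them as forms to all frames constructed so far. Subtract $\sum\mu_l$ from each loop constraint, leaving the forms $F_k$ as they are. As before, Lemmas 3 and 4 remain true.

We can now define the variables of the integer program. They are the forms of the frame

$$\begin{aligned}
\xi_{59+l}&=\mu_l+1&&(1\le l\le L),\\
\xi_{59}&=\psi+1+\Omega+\sum_l\xi_{59+l},\\
\xi_j&=\phi_j+1+\xi_{59}&&(1\le j\le58).
\end{aligned}\tag{8}$$

The narrowing stage replaces $\xi_1,\dots,\xi_{59+L}$, in this order, with $\phi_1,\dots,\phi_{58},\psi,\mu_1,\dots,\mu_L$. It ends at the first priming frame.

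At the apexes of its first 59 steps, all $\phi_j\in\{-1,0\}$, all $\mu_l=-1$, and $\psi=-1-\Omega\ge-1$. At its later apexes, $\psi$ and all $\phi_j$ vanish, and each $\mu_l$ is $-1$ or 0. By the choice of $L$ and by Lemma 4, no loop constraint is violated during narrowing.

From now on, vectors are written in the coordinates $\xi$.

**LEMMA 6.** *All edges in the three stages are nonnegative. After narrowing, the first 59 coordinates of every edge are at least 1, and the other coordinates of $e_w$ are 0.*

*Proof.* By (8), a narrowing step has $\gamma_j\le0$ for every form that it retains, and coefficient 1 on the form it replaces. By (2), it preserves nonnegativity.

After narrowing, an edge covered by Lemma 5 has

$$\xi_{59}[e]=\Omega[e],\qquad \xi_j[e]=\phi_j[e]+\Omega[e]\ge\tfrac12\Omega[e]\ge1\quad(j\le58),$$

and its remaining coordinates are 0. The edges of $\psi$ and of the $\mu_l$ have their first 59 coordinates equal to 1, and the others equal to 0 or 1. ∎

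The apexes thus increase coordinatewise from $\xi=0$ to $p^\circ$. Every coordinate of $p^\circ$ is polynomial, and is at least 1. Let $e_\psi$ be the edge of $\psi$ in the last frame, and put

$$p^+=p^\circ+e_\psi.$$

This point will furnish an optimal solution.

## THE REMAINING CONSTRAINTS

We still need constraints that generate the narrowing steps and the priming steps other than (b). Call these the *single steps*. Their number does not depend on $N$.

**LEMMA 7.** *Each single step is generated by a constraint $(h,\lambda)$ with polynomial data. This constraint is violated neither at any other apex nor at $p^+$, and it has $h(p^\circ)\ne0$.*

*Proof.* Let the step have apex $p$ and new form $\phi'$. Count $p^+$ among the later apexes. Put $\chi=H_k$ if the step is of type (c), and $\chi=0$ otherwise. In the first case $\chi$ is a form of the current frame.

The table, Lemma 4, and the description of narrowing give three facts.

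- At earlier apexes, $\phi'\ge-1$ and $\chi\le0$.
- At later apexes, either $\phi'\ge0$ or $\phi'=\chi=-1$. The second case arises only for step (c), at the updates in phase $k$.
- At $p^\circ$, both $\phi'$ and $\chi$ are nonnegative.

Let $\sigma=\sum\xi_j$ and $\pi=\sigma-\sigma(p)$. By Lemma 6, $\pi$ is a combination of the forms of the current frame with positive integer coefficients. These coefficients are polynomial, since the edges are polynomial before the loop begins. Also $\pi\le-1$ at earlier apexes, and $1\le\pi\le\sigma(p^+)$ at later ones.

Put $B=\sigma(p^+)+1$ and

$$h=\lambda\phi'-\pi-B\chi .$$

Choose a polynomial $\lambda$ that exceeds the coefficients of $\pi+B\chi$ in the current frame, and also its values at all apexes. Then (4) holds.

Where $\phi'\ge0$, we have $h>-\lambda$ by the choice of $\lambda$. At an apex other than $p$ where $\phi'=-1$, we have $\pi+B\chi\le-1$, so again $h>-\lambda$. Finally, $0<\pi+B\chi<\lambda$ at $p^\circ$, so $h(p^\circ)$ is not a multiple of $\lambda$. ∎

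The problem $P(N)$ maximizes $\rho$. Its constraints are the equations (3) for the loop constraints and for the single steps, the two bounds

$$\rho\le1,\qquad \sum\xi_j\le\sigma(p^+),\tag{9}$$

and the equation (3) for one last constraint $(f,1)$, which we now define.

Henceforth $e_j$ denotes an edge of the last frame other than $e_w$, and $e_w$ also refers to the last frame. Let $E$ be the largest coordinate of $e_w$. By (6) and (8), $E/M$ is polynomial.

Choose a polynomial integer $C\ge1$ such that

$$|a_i(\hat e_j)|\le C,\qquad |a_i(\hat e_w)|\le CE\tag{10}$$

for every equation of $P(N)$ defined so far. This includes the nonnegativity equations, so the coordinates of each $e_j$ are at most $C$. Next choose a polynomial integer $Q\ge2$ with

$$R=QM\ge4CE.$$

At every apex before $p^\circ$ we have $2\sum y_k-z\ge1$. (During narrowing, $z\in\{1,2\}$ and $y_k\ge Nz$.) At these apexes $v_7$ is bounded by an absolute constant, because its expression in the $\phi_j$ does not involve $N$. Choose a constant integer $\kappa\ge1$ with $v_7+\kappa\ge1$ at all of them, and set

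$$f=-1+\psi+Q\Bigl(v_7+\kappa\bigl(2\sum y_k-z\bigr)\Bigr).$$

Then $f\ge0$ at all apexes before $p^\circ$, while $f(p^\circ)=-1$ and $f(p^+)=0$.

On the edges of the last frame of kinds 2, 3 and 4 in Lemma 5, the form $2\sum y_k-z$ is at most $-1$ and $v_7$ is at most 1. The other edges are immediate, and we obtain

$$f[e_j]\le1,\qquad f[e_w]=R.\tag{11}$$

The problem has a fixed number of variables and constraints, and its data are polynomial. It is bounded by (9). The origin is feasible by (3), and the point $\hat p^+$ is feasible and has value 1. This establishes part (i) of Theorem 1.

## THE LONG DESCENT

*Proof of Theorem 1(ii).* The initial matrix displays the frame (8). Consider any apex $p$, and recall that $0\le p\le p^+$. The nonnegativity equations and the bounds (9) do not block $\hat p$. Nor does any adjoined equation, because it has nonnegative coefficients and is valid at $\hat p^+$.

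By Lemmas 3, 4 and 7 and the construction of the narrowing stage, exactly one equation blocks $\hat p$ at each step, and it is the one that generates the step. By Lemmas 2 and 6, every run therefore follows all three stages.

At the end, the pivot direction is $d=\hat p^\circ$, and the only blocking equation is that of $f$. By (1), the next matrix has the directions

$$-d,\qquad \hat e_j+f[e_j]\,d,\qquad \hat e_w+Rd .$$

Write $P_k=\hat e_w+kd$. Let $D\ge C$ be a polynomial bound on all $|f[e_j]|$. Take $N$ so large that $R/4>C+D$, which is possible because $R\ge M$.

We claim that, for $k=R,R-1,\dots,R/2$, the successive matrices have the following directions:

- $P_k$;
- either $-d$ or $-d-P_k$;
- for each $j$, either $\hat e_j+\beta_jd$ or $\hat e_j+\beta_jd+P_k$, where $\beta_j$ is an integer with $-D\le\beta_j\le C$.

By (11), this holds for $k=R$. Suppose that it holds for some $k>R/2$.

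*The pivot column.* A direction of the third kind, with level $\ell$, equals

$$(\ell/k)P_k+\bigl(\hat e_j-(\beta_j/k)\hat e_w\bigr).$$

Since $\beta_jE/k\le CE/k\le\tfrac12$, Lemma 6 shows that the second term is nonnegative and nonzero. The direction of the second kind has negative level. By Lemma 1, $P_k$ is the pivot direction.

*The source equation.* The bound $\rho\le1$ is blocking, so the pivot is stationary. Let $a$ be the linear form of any blocking equation, so that $a(P_k)>0$. This is not the equation of $f$, whose entry in the pivot column is $k-R\le0$.

Every other equation of $P(N)$ has $a(d)$ equal to a nonzero integer. This follows from Lemmas 3 and 7 and from the positivity of $d$. Hence (10) gives

$$|a(\hat e_j)|\le C\,|a(d)|,\qquad |a(\hat e_w)|\le CE\,|a(d)|.\tag{12}$$

These inequalities also hold for every adjoined equation, since its coefficients are nonnegative and every coordinate of $d$ is at least 1.

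As $k>CE$, the condition $a(P_k)>0$ forces $a(d)>0$. Consequently

$$a(P_k)\ge(k-CE)\,a(d)\ge(R/4)\,a(d)>(C+D)\,a(d).\tag{13}$$

*The pivot.* Adding a multiple of $P_k$ to another direction does not change the image of that direction under (1). It therefore suffices to transform $-d$ and the vectors $\hat e_j+\beta_jd$. By (12) and (13), each of these receives one copy of $P_k$ if $a$ is negative on it, and is otherwise unchanged.

Thus $-d$ becomes $P_{k-1}$. If $a(\hat e_j+\beta_jd)<0$, then $\beta_j\le C-1$ by (12), and this direction becomes

$$\hat e_j+(\beta_j+1)d+P_{k-1}.$$

The pivot direction itself becomes $-P_k=-d-P_{k-1}$. This proves the claim for $k-1$.

Every run therefore makes at least $R/2\ge M/2=16^N$ stationary pivots. The column with direction $P_R$ has objective entry $-R$. This completes the proof. ∎

## A NUMERICAL EXAMPLE

The first update of the loop shows how the doubling takes place. In working coordinates, the edge $e_w$ of the frame (5) has

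$$(v_1,\dots,v_{12})=(1,-1,1,-1,1,-1,\ 2,-2,2,-2,2,-2).$$

In phase 1 the only eligible source is $U_1$. On this edge it has the value

$$U_1[e_w]=-3\cdot1+2(2+2+2)=9.$$

The multiplier in (2) is $9/3=3$. The step moves along the edge that lowers $v_1$, so the $v_1$-coordinate of $e_w$ rises from 1 to 4.

The next source is $W_1$. Here $1'=20$, and $W_1[e_w]=v_1+2v_8=4-4=0$, so the advance leaves $e_w$ unchanged. The first pass through the phases continues as follows.

| Blocks completed | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| Size of $v_1,\dots,v_6$ on $e_w$ | 1 | 4 | 4 | 16 | 16 |
| Size of $v_7,\dots,v_{12}$ on $e_w$ | 2 | 2 | 8 | 8 | 32 |

After 49 pivots each $y_k$ has fallen by 1, and each of these twelve entries has been multiplied by 16.

## THE SCOPE OF THE BOUND

All the pivot directions counted in Theorem 1 are nonnegative. For examples with this property, a doubly exponential bound is the most that can hold against every rule.

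**THEOREM 2.** *Consider a problem with $n$ variables and one reference equation whose coefficients are positive integers. Let all data, including those of the reference equation, be at most $\Delta$ in absolute value. Suppose that the reference equation is used as source whenever it is blocking. Then an initial sequence of stationary pivots whose pivot directions are all nonnegative has length at most $(8\Delta^2)^{(\Delta+1)^n}$.*

*Proof.* Measure directions by the $\ell_1$ norm weighted with the initial coefficients $a_{rj}$. A nonnegative pivot direction then has norm equal to the current $a_{rs}$.

By Theorem 2 of reference 6, $A_s^*$ strictly increases, so no pivot direction recurs. Hence fewer than $(\Delta+1)^n$ pivots have $a_{rs}\le a_{r0}$. By (1), each of these multiplies the largest norm by at most $1+\Delta^2$.

The other pivots form strings with source $r$. Let the largest norm be $H$ at the start of such a string. By (1), $a_{rs}$ strictly decreases, so the string has at most $H$ pivots.

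The first reduction of a direction changes it by at most $2H$ in norm and puts its entry in row $r$ into $[0,H)$. Later reductions only lower that entry, and so change the direction by at most $H$ in all. If the direction becomes the pivot, its norm is at most $H$, and the same accounting begins again. Thus the string multiplies the largest norm by at most 4.

The initial norms are at most $\Delta$. Counting empty strings too, the total number of pivots is at most

$$\sum_{i<(\Delta+1)^n}\bigl(\Delta(8\Delta^2)^i+1\bigr)\le(8\Delta^2)^{(\Delta+1)^n}.\qquad∎$$

Theorem 1 also bears on implementations that carry out a string of similar pivots in one operation. Such a device can shorten the descent. It does not avoid the entry $-R$, whose number of digits is exponential in the length of the input.

Theorem 1 does not cover methods that retain old cuts as sources, or that form new sources with coefficients of both signs. Nor does it cover a restart with a reference equation that qualifies in the current matrix but not in the initial one. Unless the column rule or the cut itself is changed, some freedom beyond that allowed in a run is necessary for a pseudopolynomial bound in fixed dimension. We do not know whether any source rule for the algorithm considered here attains a doubly exponential bound on all bounded problems.
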